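\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathsf W}
\newcommand{\B}{\mathsf B}
\newcommand{\T}{\mathsf T}
\newcommand{\R}{\mathsf R}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Exact Gaussian Samples from Elliptical Data without Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Robust methods for the principal eigenspaces of heavy-tailed elliptical data are usually developed one at a time, and each is compared with its Gaussian counterpart through an error bound. In this article we determine the cost of dropping moment conditions for all scale-invariant methods at once. We give an algorithm that reads a random number of centered elliptical observations in $\mathbb R^p$, with unknown scatter matrix $\Sigma$ and unknown radial law, and returns $n$ vectors that are \emph{exactly} an i.i.d.\ $\mathcal N(0,\Sigma)$ sample up to a common scale factor. When $p=o(n^{1/11})$ it reads $(1+o(1))n/\rho_p$ observations on average, and every exact algorithm needs at least $(n-1)/\rho_p$ in the worst case. The constant $\rho_p$ is explicit and is determined by scatter matrices with a single spike. It is at least $1/2$ in every dimension and tends to about $0.72$ as $p\to\infty$, although the classical asymptotic efficiency $p/(p+2)$ tends to one. We also show that the sample size has to be random: no fixed number of Cauchy observations yields even two exact Gaussian ones. Since the conversion has no error, it carries Gaussian results for distributed PCA and factor analysis over to the elliptical family for any number of machines.

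\section{Introduction}
The distribution theory of principal component analysis (PCA) was built for Gaussian data, see Anderson (1963) and Muirhead (1982). In finance and macroeconomics the tails are often far heavier, and the elliptical family is the usual replacement. It retains a scatter matrix with principal eigenspaces, while no moment needs to exist. Many authors have recovered parts of the Gaussian theory in this family. Hallin et al.\ (2010) constructed rank-based tests for principal components, and Han and Liu (2018) estimated eigenspaces from the multivariate Kendall's tau matrix. Tyler (1987a) introduced a distribution-free estimator of scatter whose asymptotic efficiency at the Gaussian law is $p/(p+2)$. Zhang et al.\ (2016) compared it with the sample covariance matrix in high dimension. Lau and Ramachandran (2025), improving on Franks and Moitra (2020), proved that its error has the Gaussian order.

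The same program has been followed for data stored on many machines. Fan et al.\ (2019) averaged local eigenprojections of sub-Gaussian data. He, Liu and Wang (2022) removed the moment conditions by means of local Kendall's tau matrices, under a bound on the number of machines, and Li et al.\ (2025) studied extra rounds of communication. One question lies behind all these results: how many elliptical observations are needed to do \emph{whatever} can be done with $n$ Gaussian ones? The distributed setting shows why the answer should be exact. If each machine only approximates a Gaussian sample, the approximation errors accumulate as machines are added. Error probabilities below the accuracy of the approximation are lost as well.

In this work we convert elliptical data into Gaussian data with no error. The algorithm computes Tyler's estimator from one batch, checks the fit, and adds noise chosen so that the density of the result lies \emph{everywhere below} the desired Wishart density. The small missing mass is arranged to be a mixture of Wishart laws with more degrees of freedom. The algorithm supplies this mass by calling itself.

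Exact simulation of one experiment from another is the order of Blackwell (1953), and its reduction to convolution in invariant models is classical (Torgersen, 1991). For two parameter values and fixed sample sizes, Mu et al.\ (2021) showed that comparison in large samples is governed by R\'enyi divergences. Here the parameter set is a noncompact continuum, fixed sample sizes are useless, and the rate is a ratio of Kullback--Leibler divergences. The need for a random sample size parallels the results of Dantzig (1940) and Stein (1945) on the $t$-test. Approximating a target from below and recursing on the remainder is the idea of the Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005). We know of no earlier exact conversion of elliptical samples into Gaussian samples, at any cost.

The contributions are as follows. Firstly, we construct an exact conversion for every $n$ and $p$. Secondly, we prove that its expected sample size is asymptotically optimal, and we compute the optimal constant. The price of removing all moment conditions is a factor of at most $2$, which tends to about $1.39$ as the dimension grows. Thirdly, we prove that neither the random sample size nor the common scale factor can be avoided.

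Section 2 collects notation and preliminaries, Section 3 describes the algorithm, and Section 4 states the theorems. Section 5 treats unknown locations, distributed PCA and factor models. Section 6 discusses what remains open. All proofs are in the Supplementary Materials.

\section{Notations and Preliminaries}
Throughout, $p\ge2$, and the constants in $O(\cdot)$ are universal. We write $\|\cdot\|_F$ for the Frobenius norm, $\mathrm{KL}$ for the Kullback--Leibler divergence, and $U$ for a uniform random unit vector in $\mathbb R^p$. The mass of a finite measure $\nu$ is $|\nu|$, and $\bar\nu=\nu/|\nu|$. Let $\X$ be the set of positive definite $p\times p$ matrices of determinant one, and put $[A]=A/(\det A)^{1/p}$. The set $\X$ carries a measure $dS$ that is invariant under $S\mapsto S^{-1}$ and under $S\mapsto ASA^\top$ for $|\det A|=1$. In the coordinates $A=sS$, the measure $(\det A)^{-(p+1)/2}dA$ is a multiple of $dS\,ds/s$. For $S\in\X$ define
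\begin{equation}\label{eq:rho}
g(S)=\frac p2\log\frac{\tr S}{p},\qquad a(S)=\frac p2\,\E\log(U^\top SU),\qquad \rho_p=\inf_{S\in\X\setminus\{I\}}\frac{a(S)}{g(S)}.
\end{equation}

\noindent\textbf{Elliptical Distribution and Exact Converters}
\vspace{0.5em}

We write $X\sim ED_p(\mu,\Sigma,\xi)$ if $X\overset d=\mu+\xi\Sigma^{1/2}U$, where $\xi>0$ is independent of $U$ and $\Sigma$ is positive definite. The scale of $\Sigma$ can be absorbed into $\xi$, so we take $\Sigma\in\X$. Let $Z$ be an $n\times p$ matrix with i.i.d.\ $\mathcal N(0,\Sigma)$ rows, and let $\mathcal G_n(\Sigma)$ be the law of $Z/\|Z\|_F$. Sample eigenvectors, eigenvalue ratios, correlations and regression coefficients are all functions of $Z/\|Z\|_F$.

An \emph{exact $n$-converter} is a randomized procedure that reads i.i.d.\ observations from $ED_p(0,\Sigma,\xi)$, stops after an almost surely finite number $N$ of them, and returns a matrix with law $\mathcal G_n(\Sigma)$, whatever $\Sigma$ and the law of $\xi$ may be. The optimal cost is
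\[
N^*(n,p)=\inf_{\text{exact $n$-converters}}\ \sup_{\Sigma,\xi}\ \E N .
\]

\noindent\textbf{Wishart Laws and Convolution}
\vspace{0.5em}

A finite measure $\mu$ on $\X$ is \emph{radial} if it is invariant under orthogonal conjugation. Let $\mu_\Sigma$ be its image under $S\mapsto\Sigma^{1/2}S\Sigma^{1/2}$, and for radial $\mu,\nu$ put $\mu*\nu=\int\nu_S\,\mu(dS)$. Then $(\mu*\nu)_\Sigma=\int\nu_S\,\mu_\Sigma(dS)$, so convolution is associative. It is commutative because $S^{1/2}CS^{1/2}$ and $C^{1/2}SC^{1/2}$ have the same eigenvalues. If $\mu$ has density $f$, then $\mu*\nu$ has density $\int f(C^{-1/2}SC^{-1/2})\,\nu(dC)$.

For real $r>p-1$, let $\W_r$ be the law of $[W]$, where $W$ is Wishart with $r$ degrees of freedom and identity covariance. Integrating out the scale gives its density
\[
w_r(S)=c_r\,e^{-rg(S)} .
\]
For $s-r>p-1$, let $\B_{r,s}$ be the law of $[B]$, where $B$ has the matrix beta density proportional to $(\det B)^{(r-p-1)/2}\det(I-B)^{(s-r-p-1)/2}$ on $0\prec B\prec I$. The Wishart--beta decomposition (Muirhead, 1982, Theorem 3.3.1) gives
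\begin{equation}\label{eq:beta}
\W_r=\W_s*\B_{r,s}.
\end{equation}

\section{Exact Conversion without Moment Constraint}
It suffices to generate $S\sim(\W_n)_\Sigma$. Indeed, for $n\ge p$ the polar factor of $Z$ is uniform and independent of $Z^\top Z$. So if $V$ is an independent uniform $n\times p$ matrix with orthonormal columns, then
\begin{equation}\label{eq:out}
Y=VS^{1/2}/\sqrt{\tr S}\ \sim\ \mathcal G_n(\Sigma).
\end{equation}

Fix $\eps\in(0,1/100]$ and let $n_0=\lceil C_0(p/\eps)^{11}\rceil$, where $C_0$ is a large universal constant. We assume $n\ge n_0$. For smaller $n$, generate $n_0$ rows, keep the first $n$, and renormalize. Set
\[
k=\Big\lceil\frac{(1+10\eps)n}{\rho_p}\Big\rceil,\quad \ell=\Big\lceil\frac{10pn}{\eps}\Big\rceil,\quad k_*=\frac{kp}{p+2},\quad n_*=n+\frac{n^2}{\ell-n-p-1},\quad \tau=\frac{\eps n}{2\ell}.
\]

Given $X_1,\dots,X_k$, Tyler's estimator $\widehat\Sigma$ minimizes $\sum_j\log(X_j^\top\Sigma^{-1}X_j)$ over $\Sigma\in\X$. For $k>p(p-1)$ it exists and is unique almost surely (Tyler, 1987b). The standardized directions $v_j=\widehat\Sigma^{-1/2}X_j/\|\widehat\Sigma^{-1/2}X_j\|$ satisfy $\sum_jv_jv_j^\top=(k/p)I$. We measure the fit by
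\[
\KS(v_1,\dots,v_k)=\sup_{Q=Q^\top}\Big|\frac1k\#\{j:v_j^\top Qv_j\le0\}-\PP(U^\top QU\le0)\Big|,
\]
and call the batch \emph{regular} if this is at most $\eta=p\log k/\sqrt k$.

Rescaling individual observations changes neither $\widehat\Sigma$ nor the $v_j$. A linear transformation of the data acts equivariantly on $\widehat\Sigma$ and applies a common orthogonal matrix to the $v_j$. Hence there is a radial sub-probability measure $\T$, depending only on $k$ and $p$, such that
\[
\PP(\widehat\Sigma\in\cdot\,,\ \text{the batch is regular})=\T_\Sigma .
\]

Define the noise $\nu$ and the remainder $\R$ by
\[
\nu=(1-\tau)\,\B_{n_*,k_*}\big(\,\cdot\cap\{g\le p^2(\log n)/n\}\big),\qquad \R=\B_{n,\ell}-\T*\nu .
\]
Neither depends on an unknown parameter. The main step of the analysis, Lemma \ref{lem:dom}, shows that $\R$ is a \emph{positive} measure of small mass. By \eqref{eq:beta},
\begin{equation}\label{eq:key}
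\W_n=\T*\nu*\W_\ell+\W_\ell*\R .
\end{equation}
The factor $\W_\ell$ plays two roles here. In the first term it is artificial noise, which we can simulate. In the second term it carries the unknown $\Sigma$, and generating it is our original problem with $\ell$ in place of $n$. This gives Algorithm 1.

\begin{algorithm}[h]
\caption{$\textsc{Shape}(n)$, exact conversion of elliptical data}
\textbf{STEP 1}: Read $k$ new observations and compute $\widehat\Sigma$. Toss a coin with probability $|\nu|$ of heads.

\textbf{STEP 2}: If the batch is regular and the coin shows heads, draw $S$ from $(\bar\nu*\W_\ell)_{\widehat\Sigma}$.

\textbf{STEP 3}: Otherwise, compute $S'=\textsc{Shape}(\ell)$ from new observations and draw $S$ from $\bar\R_{S'}$.

\textbf{Output}: The matrix $S$. After the outermost call, form the sample $Y$ by \eqref{eq:out}.
\end{algorithm}

\section{Theoretical properties}
\begin{assumption}\label{ass}
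The observations are i.i.d.\ $ED_p(0,\Sigma,\xi)$ with $\Sigma\in\X$ and $\PP(\xi>0)=1$.
\end{assumption}
There is no condition on the eigenvalues of $\Sigma$, and $\xi$ needs neither a moment nor a density.

\begin{theorem}\label{th:upper}
Under Assumption \ref{ass}, for all $n\ge1$, $p\ge2$ and $\eps\in(0,1/100]$, Algorithm 1 is an exact $n$-converter. The law of $N$ does not depend on $(\Sigma,\xi)$, and
\[
\E N\le\frac{1+13\eps}{\rho_p}\,\max\Big\{n,\ \big\lceil C_0(p/\eps)^{11}\big\rceil\Big\}.
\]
With probability at least $1-\eps^2/(10p)$, only the first batch is read.
\end{theorem}

If only one batch is available, one may abstain instead of entering STEP 3. The probability of returning an output in any set $E$ is then at most $\mathcal G_n(\Sigma)(E)$. Thus every Gaussian bound on an error probability remains valid, however small it is. Next we give the matching lower bound.

\begin{theorem}\label{th:lower}
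For all $n\ge1$ and $p\ge2$,
\[
N^*(n,p)\ \ge\ \frac{n^2}{(n+1)\rho_p}\ \ge\ \frac{n-1}{\rho_p}.
\]
\end{theorem}

\begin{theorem}\label{th:rho}
We have $1/2\le\rho_p\le p/(p+2)$. The infimum in \eqref{eq:rho} may be restricted to matrices with one spike:
\begin{equation}\label{eq:spike}
\rho_p=\inf_{t>0}\frac{\E\log(1+tpU_1^2)-p^{-1}\log(1+tp)}{\log(1+t)-p^{-1}\log(1+tp)} .
\end{equation}
Moreover, with $z\sim\mathcal N(0,1)$,
\[
\lim_{p\to\infty}\rho_p=\rho_\infty:=\inf_{t>0}\frac{\E\log(1+tz^2)}{\log(1+t)} .
\]
\end{theorem}

Numerically, $\rho_\infty\approx0.721$, attained near $t=5.7$. Taking $\eps$ of order $pn^{-1/11}$ and combining the three theorems gives the following corollary.

\begin{corollary}
If $n\to\infty$ and $p=o(n^{1/11})$, then
\[
N^*(n,p)=\frac n{\rho_p}\big(1+O(pn^{-1/11})\big).
\]
In particular $N^*(n,2)/n\to2$, and $N^*(n,p)/n\to1/\rho_\infty\approx1.39$ if also $p\to\infty$.
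\end{corollary}

The ratio $a(S)/g(S)$ tends to Tyler's efficiency $p/(p+2)$ as $S\to I$. For large $p$ the worst case lies elsewhere, at one eigenvalue of $S$ that is of order $p$ relative to the others. Robustness therefore has a cost that local asymptotics do not detect and that persists in high dimension.

Our last theorem shows that the definition of an exact converter cannot be strengthened in either of the two obvious ways.

\begin{theorem}\label{th:no}
Let $p\ge2$.
\begin{itemize}
\item[(i)] For $n\ge2$, no exact $n$-converter has bounded $N$. This remains true if exactness is required only for multivariate Cauchy data.
\item[(ii)] No procedure with $\sup_{\Sigma,\xi}\E N<\infty$ can return a single vector with law $\mathcal N(0,c(\Sigma,\xi)\Sigma)$ for all $(\Sigma,\xi)$, whatever the positive function $c$ of $\Sigma$ and the law of $\xi$.
\end{itemize}
\end{theorem}

\section{Extension to distributed PCA and elliptical factor models}
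Suppose that machine $i=1,\dots,m$ has its own independent stream of observations from $ED_p(\mu_i,\Sigma,\xi_i)$, with unknown $\mu_i$ and $\xi_i$. As in the Kendall's tau matrix, differences remove the location. The vectors $X_{2j}-X_{2j-1}$ are i.i.d., almost surely nonzero, and centered elliptical with scatter matrix $\Sigma$. Applying Theorem \ref{th:upper} to them on each machine gives the following result.

\begin{corollary}
Consider any distributed procedure, with any number of rounds, whose messages and output do not change when the data of each machine are multiplied by a positive constant of their own. Run it on the converted samples. Then, for every $m$, its messages and output have exactly the law they would have if each machine held $n$ independent $\mathcal N(0,\Sigma)$ observations. The conversion uses no communication. Each machine reads on average at most $2(1+13\eps)\max\{n,n_0\}/\rho_p$ observations, and half as many suffice if its location is known.
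\end{corollary}

For example, let $V_K$ contain the leading $K$ eigenvectors of $\Sigma$, and let $\widetilde V_K$ be obtained by averaging the local rank-$K$ eigenprojections. Put $r=\tr\Sigma/\lambda_1$ and $\kappa=\lambda_1/(\lambda_K-\lambda_{K+1})$, where the $\lambda_i$ are the eigenvalues of $\Sigma$. For Gaussian data with $n\ge CK\kappa^2r$, Fan et al.\ (2019) show that the $\psi_1$ norm of $\|\widetilde V_K\widetilde V_K^\top-V_KV_K^\top\|_F$ is $O(\kappa\sqrt{Kr/(mn)})$ for all $m$. The same bound holds for the converted samples. Unlike the bound of He, Liu and Wang (2022), it has no bias term and no condition on $\lambda_1/\lambda_p$, but it requires much larger local samples.

In the elliptical factor model of that paper, the scatter matrix is proportional to $LL^\top+\Sigma_u$. Up to scale, the converted sample then comes from the Gaussian factor model with the same $L$ and $\Sigma_u$. Every scale-invariant estimator of the loading space, and every scale-invariant test for the number of factors, has its Gaussian distribution. The factor scores of the original observations are not preserved.

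\section{Discussion}
We have shown that elliptical data with arbitrary tails can be turned into exact Gaussian data, and we have found the optimal rate of exchange. The result concerns sample size. We have not optimized $C_0$ or the exponent $11$, and we make no claim about running time. In particular, the result does not replace error bounds for specific estimators when $p$ is comparable with $n$. Two questions remain open: whether $N^*(n,p)=O(n+p)$, and whether the factor $2$ paid for an unknown location can be removed.

\clearpage
\begin{center}\Large Supplementary Materials\end{center}
\appendix
Section A contains the auxiliary lemmas and Section B the proofs of the theorems.

\section{Auxiliary Lemmas}
For $S\in\X$ put $\Delta=\Delta(S)=pS/\tr S-I$. Its eigenvalues $d_1\ge\dots\ge d_p$ lie in $(-1,p-1)$ and sum to zero. Let
\begin{equation}\label{eq:phi}
\varphi(t)=t-\log(1+t)=\int_0^1\frac{st^2}{1+st}\,ds .
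\end{equation}
The integral shows that $\varphi(t)\ge t^2/(2\max\{1,1+t\})$, that $\varphi(t)\le t^2$ for $t\ge-1/2$, and that $\varphi(t)=\frac12t^2(1+O(|t|))$ for $|t|\le1/2$. Since $\det S=1$ and $\tr\Delta=0$,
\begin{equation}\label{eq:ga}
g(S)=-\frac12\log\det(I+\Delta)=\frac12\sum_i\varphi(d_i),\qquad a(S)=g(S)-\frac p2\,\E\varphi(U^\top\Delta U).
\end{equation}

\begin{lemma}\label{lem:elem}
Write $g=g(S)$.
\begin{itemize}
\item[(i)] $\|\Delta\|_F\le p$, $\ \|\Delta\|_F^2\le4pg$, and $\|\Delta\|_F\le\max\{\sqrt{8g},8g\}$.
\item[(ii)] If $g\le1/32$, then $\|\Delta\|_F^2=4g(1+O(\sqrt g))$ and $a(S)=\frac p{p+2}g+O(g^{3/2})$.
\item[(iii)] If $C\in\X$ and $g(C)\le1/128$, then $g(C^{-1/2}SC^{-1/2})\ge g-16\sqrt{g(C)\,g}-46\sqrt{g(C)}\,g$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $\|\Delta\|_F^2=\|I+\Delta\|_F^2-p\le p^2$. The other two bounds follow from the lower bound on $\varphi$, using $1+d_i\le p$ and $1+d_i\le1+\|\Delta\|_F$ respectively.

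(ii) Here $\|\Delta\|_F\le\sqrt{8g}\le1/2$. Expand $\varphi$ in \eqref{eq:ga} and use $\E(U^\top\Delta U)^2=2\|\Delta\|_F^2/(p(p+2))$.

(iii) Let $\Delta'=\Delta(C)$, so that $\|\Delta'\|_F\le\sqrt{8g(C)}\le1/4$. Then $C^{-1}=\gamma(I+\Delta')^{-1}$ with $\gamma=p/\tr C\le1$. Since $\tr C^{-1}\ge p$ and $\tr\Delta=0$,
\[
\tr\big(C^{-1}(I+\Delta)\big)=\tr C^{-1}+\gamma\tr\big(\{(I+\Delta')^{-1}-I\}\Delta\big)\ge p-2\|\Delta'\|_F\|\Delta\|_F .
\]
Now $g(C^{-1/2}SC^{-1/2})-g=\frac p2\log\{\tr(C^{-1}(I+\Delta))/p\}$, and $\log(1-t)\ge-2t$ on $[0,1/2]$. So this difference is at least $-2\|\Delta'\|_F\|\Delta\|_F$. Apply (i).
\end{proof}

\begin{lemma}\label{lem:kl}
Let $a_n(S)=\mathrm{KL}\big(\mathcal G_n(I)\,\|\,\mathcal G_n(S^{-1})\big)$. Then $a_n(S)\ge\frac{n^2}{n+1}g(S)$ for all $n\ge1$. Moreover $1/2\le\rho_p\le p/(p+2)$.
\end{lemma}
\begin{proof}
The law $\mathcal G_n(I)$ is uniform on the unit sphere of $\mathbb R^{n\times p}$, and $\mathcal G_n(S^{-1})$ has density $\{\tr(YSY^\top)\}^{-np/2}$ with respect to it. Let $\chi_1,\dots,\chi_p$ be i.i.d.\ $\chi^2_n$ and $y=\sum_id_i\chi_i/\sum_i\chi_i$. Diagonalizing $S$ and using $\E y=0$, we get
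\[
a_n(S)=ng(S)-\frac{np}2\,\E\varphi(y).
\]
Fix $s\in(0,1)$. Put $\lambda_i=1+sd_i$, $z_i=d_i/\lambda_i$, $Q=\sum_i\lambda_i\chi_i$ and $M_{ij}=\lambda_i\lambda_j\E(\chi_i\chi_j/Q)$. Then $\sum_i\lambda_i=p$, $\sum_i\lambda_iz_i=0$ and $\sum_jM_{ij}=n\lambda_i$. As $y$ is independent of $\sum_i\chi_i$,
\begin{equation}\label{eq:dir}
np\,\E\frac{y^2}{1+sy}=\E\frac{(\sum_id_i\chi_i)^2}{Q}=n\sum_i\lambda_iz_i^2-\frac12\sum_{i,j}M_{ij}(z_i-z_j)^2 .
\end{equation}
For $i\ne j$, the variables $R=\chi_i+\chi_j$ and $b=\chi_i/R$ are independent. We have $\beta:=\E[b(1-b)]=n/(4n+4)$, and $\E[b^2(1-b)]=\beta/2$ by symmetry. By the Cauchy--Schwarz inequality,
\[
\E\frac{\chi_i\chi_j}Q=\E\frac{b(1-b)R^2}{Q}\ge\frac{\{\E[b(1-b)R]\}^2}{\E[b(1-b)Q]}=\frac{(2n\beta)^2}{\beta np}=\frac{n^2}{(n+1)p}.
\]
Also $\frac12\sum_{i,j}\lambda_i\lambda_j(z_i-z_j)^2=p\sum_i\lambda_iz_i^2$. Hence \eqref{eq:dir} is at most $\frac n{n+1}\sum_id_i^2/(1+sd_i)$. Multiplying by $s/2$ and integrating as in \eqref{eq:phi} gives $\frac{np}2\E\varphi(y)\le\frac n{n+1}g(S)$, which is the first claim.

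Since $a_1=a$, it follows that $\rho_p\ge1/2$. Letting $S\to I$ in Lemma \ref{lem:elem}(ii) gives $\rho_p\le p/(p+2)$.
\end{proof}

\begin{lemma}\label{lem:wish}
If $s\ge r\ge4p$, then $1\le c_s/c_r\le(s/r)^{p^2}$. If $r\ge8p$, then $\W_r$ and every $\B_{r,s}$ give the set $\{g>t\}$ mass at most $2^{p^2}e^{-rt/2}$.
\end{lemma}
\begin{proof}
We have $\frac d{dr}\log c_r=\int g\,d\W_r\ge0$. This integral equals $\frac p2\E\log(\tr W/p)-\frac12\E\log\det W$, and $\det W$ is a product of independent $\chi^2_{r-i+1}$ variables, $i=1,\dots,p$. Jensen's inequality gives $\E\log(\tr W/p)\le\log r$ and $\E\log\chi^2_d\ge\log(d-2)$. So, for $r\ge4p$,
\[
\int g\,d\W_r\le\frac12\sum_{i=1}^p\log\frac r{r-i-1}\le\frac{p(p+3)}{4(r-p-1)}\le\frac{p^2}r .
\]
This proves the first claim. Hence $\int e^{rg/2}d\W_r=c_r/c_{r/2}\le2^{p^2}$ for $r\ge8p$.

For a Haar orthogonal matrix $O$ and $C,S\in\X$, we have $\E\tr(COSO^\top)=\tr C\,\tr S/p\ge\tr C$. The function $e^{rg/2}$ is convex and increasing in the trace. By \eqref{eq:beta} and Jensen's inequality, $\int e^{rg/2}d\B_{r,s}\le\int e^{rg/2}d\W_r$. Markov's inequality finishes the proof.
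\end{proof}

Part (ii) of the next lemma is a form of the conditional formula of Fisher (1934) for transformation models.

\begin{lemma}\label{lem:tyler}
Let $\Sigma=I$, let $k$ exceed a universal constant, and suppose $p\eta\le1/32$. Let $A$ be the event that the batch is regular, and put $\widehat a(S)=\frac p{2k}\sum_j\log(v_j^\top Sv_j)$.
\begin{itemize}
\item[(i)] On $A$, $|\widehat a(S)-a(S)|\le p\eta\,g(S)$ for all $S\in\X$.
\item[(ii)] $\T$ has the density $f_\T(S)=\E\big[1_A\,e^{-k\widehat a(S)}\big/\int_\X e^{-k\widehat a}\big]$.
\item[(iii)] $|\T|=\PP(A)\ge1-1/k$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For a unit vector $x$, the value $x^\top\Delta x$ lies in $[d_p,d_1]$, and $x^\top\Delta x\le t$ if and only if $x^\top(\Delta-tI)x\le0$. The total variation of $\varphi$ on $[d_p,d_1]$ is $\varphi(d_p)+\varphi(d_1)\le2g(S)$. Integration by parts therefore gives, for any unit vectors $x_1,\dots,x_k$,
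\begin{equation}\label{eq:ks}
\Big|\frac p{2k}\sum_j\varphi(x_j^\top\Delta x_j)-\frac p2\E\varphi(U^\top\Delta U)\Big|\le p\,\KS(x_1,\dots,x_k)\,g(S).
\end{equation}
Since $\sum_jv_j^\top\Delta v_j=0$, we have $\widehat a=g-\frac p{2k}\sum_j\varphi(v_j^\top\Delta v_j)$. Compare this with \eqref{eq:ga}.

(ii) Let $u_j=X_j/\|X_j\|$. Under a general $\Sigma\in\X$, the density of $u=(u_j)$ with respect to the uniform law is $f_\Sigma(u)=\prod_j(u_j^\top\Sigma^{-1}u_j)^{-p/2}$. The substitution $S=\widehat\Sigma^{1/2}\Sigma^{-1}\widehat\Sigma^{1/2}$ preserves the measure on $\X$ and makes $f_\Sigma(u)$ proportional to $e^{-k\widehat a(S)}$. On $A$ this is integrable, because $\widehat a\ge g/4$ by (i) and Lemma \ref{lem:kl}. So $\pi(\Sigma\mid u)=f_\Sigma(u)/\int f_{\Sigma'}(u)\,d\Sigma'$ is well defined on $A$.

Let $h\ge0$ be invariant under orthogonal conjugation, and put $\Phi(\Sigma,u)=1_A\,h(\widehat\Sigma^{1/2}\Sigma^{-1}\widehat\Sigma^{1/2})$. The function
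\[
J(\Sigma,\Sigma')=\E_\Sigma[\Phi(\Sigma,u)\pi(\Sigma'\mid u)]=\E_{\Sigma'}[\Phi(\Sigma,u)\pi(\Sigma\mid u)]
\]
is unchanged when both arguments are transformed by the same matrix of determinant $\pm1$. Thus $J(I,\Sigma)=J(\Sigma^{-1},I)$, and
\[
\int h\,d\T=\int J(I,\Sigma)\,d\Sigma=\int J(\Sigma,I)\,d\Sigma=\int h(S)f_\T(S)\,dS .
\]
Both $\T$ and $f_\T\,dS$ are radial, so they coincide.

(iii) The sets $\{x:x^\top Qx\le0\}$ form a class of VC dimension at most $p^2$. Hence $\E\,\KS(u)=O(p/\sqrt k)$ (Vershynin, 2018, Theorem 8.3.23). The matrix $\Gamma=\frac pk\sum_ju_ju_j^\top-I$ satisfies $\E\|\Gamma\|_F^2\le p^2/k$. Changing one $u_j$ changes $\KS(u)$ by at most $1/k$ and $\|\Gamma\|_F$ by at most $2p/k$. By the bounded differences inequality, both are at most $\eta_0=\eta/9$ with probability at least $1-1/k$.

On this event take $S=\widehat\Sigma^{-1}$ and $g=g(S)$. The minimality of $\widehat\Sigma$, \eqref{eq:ks}, and Lemmas \ref{lem:elem}(i) and \ref{lem:kl} give
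\[
0\ge\frac p{2k}\sum_j\log(u_j^\top Su_j)\ge a(S)-p\eta_0g+\frac12\tr(\Gamma\Delta)\ge\frac g4-\frac{\eta_0}2\big(\sqrt{8g}+8g\big).
\]
Since $\eta_0\le1/32$, we obtain $g\le128\eta_0^2$. The divergence of the uniform law from the law of the direction of $\widehat\Sigma^{1/2}U$ is $a(S)\le g$. By Pinsker's inequality, the two laws are within $8\eta_0$ in total variation. Our class of sets is invariant under invertible linear maps, so $\KS(v)\le\KS(u)+8\eta_0\le\eta$.
\end{proof}

In the remaining two lemmas, $n\ge n_0$ and the parameters are those of Section 3. Put
\[
t_1=\frac{p^2\log n}n,\qquad t_0=\frac{2500\,t_1}{\eps^2},\qquad \delta=\frac{p^4\log^2n}{\eps^3\sqrt n}.
\]
By Lemma \ref{lem:kl} and the definition of $\ell$,
\[
n\le n_*\le(1+\eps)n,\qquad(1+10\eps)n\le k_*\le k\le3n,\qquad \tau\ge\eps^2/(22p).
\]
In particular $k_*-n_*>p-1$, so $\nu$ is well defined. Since $p/\eps\le n^{1/11}$, each of $t_0$, $p\eta/\eps$ and $\delta/\tau$ is $O(n^{-1/22}\log^2n)$. We choose $C_0$ so large that these quantities are below any universal constant needed. We will also use
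\begin{equation}\label{eq:small}
nt_0^{3/2}+p\eta\,nt_0+1/n=O(\delta),\qquad \W_r(g>t_0)\le n^{-p^2}\quad(r\ge n),
\end{equation}
where the second bound comes from Lemma \ref{lem:wish}.

\begin{lemma}\label{lem:b}
The density $f_\B$ of $\B_{n,\ell}$ satisfies
\[
f_\B\ge e^{-O(\delta)}\,w_{n_*}\ \text{ on }\{g\le t_0\},\qquad f_\B\ge\tfrac12c_n\,e^{-(1+\eps)ng}\ \text{ on }\X .
\]
\end{lemma}
\begin{proof}
Let $\alpha=(\ell-n-p-1)/2$ and $q_0=n/(2\alpha)$. Then $n_*=n(1+q_0)$ and $q_0\le\eps/(8p)$. Write the beta matrix as $s(I+\Delta)$ and put $q=s/(1-s)$. Its density with respect to $dS\,ds/s$ is proportional to
\[
e^{-ng(S)}\,s^{np/2}(1-s)^{\alpha p}\,\det(I-q\Delta)^\alpha\,1\{s<1,\ q\Delta\prec I\}.
\]
Therefore $f_\B=e^{-ng}\psi/\int e^{-ng}\psi$, where
\[
\psi(S)=\E\Big[\exp\Big(-\alpha\sum_i\varphi(-qd_i)\Big)1\{qd_1<1\}\Big],
\]
and $q$ is now a ratio of independent gamma variables with shapes $np/2$ and $\alpha p+1$. The integrand is at most one. Both shapes are at least $n$, and their ratio is $q_0(1+O(1/n))$. By Chernoff's bound, the event $F=\{|q/q_0-1|\le\sqrt{t_0}\}$ has $\PP(F^c)\le4e^{-nt_0/64}\le n^{-p^2}$.

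On $F$ we have $|qd_i|\le2q_0p\le1/2$. So Lemma \ref{lem:elem} gives
\begin{align*}
\alpha\sum_i\varphi(-qd_i)&\le4\alpha q_0^2\|\Delta\|_F^2\le8pq_0\,ng\le\eps ng&&\text{for all }S,\\
\alpha\sum_i\varphi(-qd_i)&=2\alpha q_0^2\,g\,\big(1+O(\sqrt{t_0})\big)=(n_*-n)g+O(\delta)&&\text{if }g\le t_0 .
\end{align*}
Thus $\psi\ge\PP(F)e^{-\eps ng}$ everywhere, and $\psi\ge e^{-O(\delta)}e^{-(n_*-n)g}$ on $\{g\le t_0\}$. For the normalizing constant, \eqref{eq:small} and $c_{n_*}\le2^{p^2}c_n$ give
\[
\int e^{-ng}\psi\le\frac{e^{O(\delta)}}{c_{n_*}}+\frac{\PP(F^c)+\W_n(g>t_0)}{c_n}\le\frac{e^{O(\delta)}}{c_{n_*}} .
\]
Both claims follow, since $c_{n_*}\ge c_n$.
\end{proof}

\begin{lemma}\label{lem:dom}
The measure $\R=\B_{n,\ell}-\T*\nu$ is positive, and $0<|\R|\le\eps n/\ell$.
\end{lemma}
\begin{proof}
We first bound $f_\T$. On a regular batch, Lemmas \ref{lem:tyler}(i) and \ref{lem:elem}(ii) give $k\widehat a=k_*g+O(\delta)$ on $\{g\le t_0\}$. By \eqref{eq:small}, $\int e^{-k\widehat a}\ge e^{-O(\delta)}/c_{k_*}$. By the definition of $\rho_p$, we also have $k\widehat a\ge k(\rho_p-p\eta)g\ge(1+9\eps)ng$ on all of $\X$. Lemma \ref{lem:tyler}(ii) and $c_{k_*}\le3^{p^2}c_n$ now yield
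\begin{equation}\label{eq:t}
f_\T\le e^{O(\delta)}w_{k_*}\ \text{ on }\{g\le t_0\},\qquad f_\T\le2\cdot3^{p^2}c_n\,e^{-(1+9\eps)ng}\ \text{ on }\X .
\end{equation}
The density of $\T*\nu$ is $(1-\tau)f$, where
\[
f(S)=\int_{g(C)\le t_1}f_\T(C^{-1/2}SC^{-1/2})\,\B_{n_*,k_*}(dC).
\]

\emph{Case 1: $g(S)\le t_0/2$.} By \eqref{eq:t}, $f_\T\le e^{O(\delta)}w_{k_*}+2\cdot3^{p^2}c_ne^{-nt_0}$ everywhere. Since $\W_{k_*}*\B_{n_*,k_*}=\W_{n_*}$,
\[
f(S)\le e^{O(\delta)}w_{n_*}(S)+2\cdot3^{p^2}c_ne^{-nt_0}.
\]
Here $w_{n_*}(S)\ge c_ne^{-2nt_0/3}$, so the last term is at most $w_{n_*}(S)/n$. Lemma \ref{lem:b} gives $f(S)\le e^{O(\delta)}f_\B(S)$.

\emph{Case 2: $g(S)>t_0/2$.} For $g(C)\le t_1$, Lemma \ref{lem:elem}(iii) gives
\[
g(C^{-1/2}SC^{-1/2})\ge\big(1-16\sqrt{2t_1/t_0}-46\sqrt{t_1}\big)g(S)\ge(1-\eps)g(S).
\]
By \eqref{eq:t}, $f(S)\le2\cdot3^{p^2}c_ne^{-(1+7\eps)ng(S)}$. Lemma \ref{lem:b} then gives $f(S)/f_\B(S)\le4\cdot3^{p^2}e^{-3\eps nt_0}\le1$.

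Since $\delta/\tau$ is small, $(1-\tau)f\le f_\B$ in both cases, so $\R$ is positive. Lemma \ref{lem:wish} gives $\B_{n_*,k_*}(g>t_1)\le(2/\sqrt n)^{p^2}\le1/n$. Together with Lemma \ref{lem:tyler}(iii), this shows that $|\R|=1-|\T||\nu|$ lies between $\tau$ and $\tau+2/n\le2\tau=\eps n/\ell$.
\end{proof}

\section{Proof of the Main Theorems}
\subsection*{Proof of Theorem \ref{th:upper}}
We may assume $n\ge n_0$. Let $n^{(0)}=n<n^{(1)}<\cdots$ be the arguments of the successive calls. Lemma \ref{lem:dom} applies to each of them, so every step of the algorithm is well defined. A call enters STEP 3 with probability $1-|\T||\nu|=|\R|$, which does not depend on $(\Sigma,\xi)$. By Lemma \ref{lem:dom}, call number $j$ takes place with probability at most
\[
\prod_{i<j}\frac{\eps\,n^{(i)}}{n^{(i+1)}}=\frac{\eps^jn}{n^{(j)}},
\]
and it reads at most $(1+11\eps)n^{(j)}/\rho_p$ observations. So the algorithm stops almost surely, and
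\[
\E N\le\frac{1+11\eps}{1-\eps}\cdot\frac n{\rho_p}\le(1+13\eps)\frac n{\rho_p}.
\]
A second batch is read with probability at most $\eps n/\ell\le\eps^2/(10p)$.

Let $\mathsf O_n$ be the law of the output of $\textsc{Shape}(n)$. The recursive call uses new observations, so
\[
\mathsf O_n=(\T*\nu*\W_\ell)_\Sigma+\int\R_{S'}\,\mathsf O_\ell(dS').
\]
By \eqref{eq:key}, the same identity holds with $(\W_n)_\Sigma$ and $(\W_\ell)_\Sigma$ in place of $\mathsf O_n$ and $\mathsf O_\ell$. Subtracting gives
\[
\|\mathsf O_n-(\W_n)_\Sigma\|_{\mathrm{TV}}\le|\R|\,\|\mathsf O_\ell-(\W_\ell)_\Sigma\|_{\mathrm{TV}} .
\]
After $j$ iterations, the left side is seen to be at most $\eps^j$. Hence it is zero, and \eqref{eq:out} completes the proof.\qed

\subsection*{Proof of Theorem \ref{th:lower}}
We use the standard information inequality for sequential procedures, which goes back to Wald (1945). Suppose a procedure reads i.i.d.\ observations from $P$ or from $Q$, and let $P'$ and $Q'$ be the corresponding laws of its output. Wald's identity for the stopped log-likelihood ratio, followed by the data processing inequality, gives
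\begin{equation}\label{eq:wald}
\mathrm{KL}(P'\|Q')\le\E_PN\cdot\mathrm{KL}(P\|Q).
\end{equation}
Take $\log\xi\sim\mathcal N(0,\sigma^2)$. For $S\in\X$, the law $P_S=ED_p(0,S^{-1},\xi)$ has density proportional to
\[
(x^\top Sx)^{-p/2}\exp\big(-\log^2(x^\top Sx)/(8\sigma^2)\big),
\]
with a constant that does not depend on $S$. Hence
\begin{equation}\label{eq:lognormal}
\mathrm{KL}(P_I\|P_S)=a(S)+\frac{\E\log^2(U^\top SU)}{8\sigma^2}.
\end{equation}
Apply \eqref{eq:wald} to an exact $n$-converter and let $\sigma\to\infty$. With Lemma \ref{lem:kl}, this gives
\[
\frac{n^2}{n+1}\,g(S)\le a_n(S)\le a(S)\sup_{\Sigma,\xi}\E N .
\]
Optimizing over $S\ne I$ proves the theorem.\qed

\subsection*{Proof of Theorem \ref{th:rho}}
The two bounds on $\rho_p$ were proved in Lemma \ref{lem:kl}.

For \eqref{eq:spike}, fix the value of $g(S)$, that is, of $\tr S$. The admissible eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of $S$ form a compact set, so $a$ has a minimizer on it. With i.i.d.\ standard normal $z_i$,
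\[
\frac2p\,a(S)+\E\log\chi_p^2=\E\log\sum_i\lambda_iz_i^2=\int_0^\infty\Big(e^{-s}-\prod_i(1+2s\lambda_i)^{-1/2}\Big)\frac{ds}s .
\]
Suppose that the minimizer has $\lambda_2>\lambda_p$, and consider the cubic $(x-\lambda_1)(x-\lambda_2)(x-\lambda_p)-\gamma x$ for small $\gamma>0$. It is negative at $0$ and at $\lambda_2$, and positive at $(\lambda_2+\lambda_p)/2$ and for large $x$. So it has three positive roots. They have the same sum and product as $\lambda_1,\lambda_2,\lambda_p$, and a smaller sum of pairwise products. Substituting them for $\lambda_1,\lambda_2,\lambda_p$ strictly decreases $\prod_i(1+2s\lambda_i)$ for every $s>0$. It therefore decreases $a$, a contradiction. Thus $\lambda_2=\dots=\lambda_p$, and we may take $S=[I+tp\,e_1e_1^\top]$. This gives \eqref{eq:spike}.

For the limit, let $\zeta_p=pz_1^2/\sum_{i\le p}z_i^2$ and $\zeta_\infty=z_1^2$. The ratio in \eqref{eq:spike} is $1-A_p(t)/B_p(t)$, where
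\[
A_p(t)=\log(1+t)-\E\log(1+t\zeta_p),\qquad B_p(t)=\log(1+t)-p^{-1}\log(1+tp).
\]
Define $A_\infty$ in the same way, and put $B_\infty(t)=\log(1+t)$. It suffices to show that $A_p/B_p\to A_\infty/B_\infty$ uniformly in $t>0$.

For all $t$ we have $|A_p-A_\infty|\le\E|\log(\chi_p^2/p)|\to0$ and $0\le A_\infty\le B_\infty$. Since $\log(1+tp)\le\log p+\log(1+t)$, the ratio $B_p/B_\infty$ tends to one uniformly on $[t',\infty)$, for each $t'>0$. So the convergence is uniform on $[t',\infty)$. For $t\le t'\le1$, the bound $\operatorname{Var}\zeta_p\le2$ gives
\[
0\le A_p=\E\varphi\Big(\frac{t(\zeta_p-1)}{1+t}\Big)\le2t^2,\qquad B_p=\frac{\varphi(tp)}p-\varphi(t)\ge t^2\Big(\frac{\min\{p,1/t\}}4-\frac12\Big).
\]
For large $p$ and small $t'$, both $A_p/B_p$ and $A_\infty/B_\infty$ are therefore $O(1/p+t')$ on $(0,t']$. Letting $p\to\infty$ and then $t'\to0$ finishes the proof.\qed

\subsection*{Proof of Theorem \ref{th:no}}
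(i) Suppose that a converter reads at most $N$ observations, for a fixed $N$, and is exact for Cauchy data with scatter matrices $\Sigma_\omega=\operatorname{diag}(\omega^{-1},\omega,1,\dots,1)$, $\omega>0$. One observation has density
\[
f_\omega(x)=c\,\big(1+\omega x_1^2+\omega^{-1}x_2^2+x_3^2+\dots+x_p^2\big)^{-(p+1)/2}.
\]
The statistic $\sum_jY_{j1}^2/\sum_jY_{j2}^2$ of the output has density
\[
h_\omega(t)=c'\,\omega^nt^{n/2-1}(1+\omega^2t)^{-n},\qquad t>0 .
\]
For each complex measurable function $\phi$ with $|\phi|\le1$, conditioning on the data gives a function $\widetilde\phi$ with $|\widetilde\phi|\le1$ such that
\[
\int\phi\,h_\omega=\int\widetilde\phi\,f_\omega^{\otimes N}\qquad\text{for all }\omega>0 .
\]
On the half-plane $\operatorname{Re}\omega>0$, both integrands are holomorphic in $\omega$ and locally uniformly dominated by integrable functions. So the identity extends to this half-plane. Taking the supremum over $\phi$ gives
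\begin{equation}\label{eq:l1}
\|h_\omega\|_1\le\|f_\omega\|_1^N\qquad(\operatorname{Re}\omega>0).
\end{equation}

Take $\omega=e^{i\theta}$ and let $\sigma=\cos\theta\downarrow0$. In polar coordinates $(r,\vartheta)$ for $(x_1,x_2)$, we have $\omega x_1^2+\omega^{-1}x_2^2=r^2\zeta$, where $\zeta=\sigma+i\sin\theta\cos2\vartheta$. Since $\operatorname{Re}\zeta>0$, we have $|b+r^2\zeta|\ge(b+r^2|\zeta|)/\sqrt2$ for $b>0$. Rescaling $r$ by $|\zeta|^{1/2}$ gives
\[
\|f_\omega\|_1\le\frac{2^{(p+1)/4}}{2\pi}\int_0^{2\pi}\frac{d\vartheta}{|\zeta|}\le C(p)\log(1/\sigma).
\]
On the other hand, if $|t-1|\le\sigma$, then
\[
|1+\omega^2t|=|\bar\omega+\omega t|\le\sigma(1+t)+|t-1|\le4\sigma .
\]
Hence $\|h_\omega\|_1\ge c(n)\sigma^{1-n}$ with $c(n)>0$. For $n\ge2$ this contradicts \eqref{eq:l1} as $\sigma\to0$.

(ii) Use the laws $P_S$ from the proof of Theorem \ref{th:lower} with $\log\xi\sim\mathcal N(0,1)$. Compare $S=I$ with $S=\Sigma_\omega^{-1}$ as $\omega\to\infty$. By \eqref{eq:lognormal} and equivariance, the divergences between the two input laws, in either order, are at most $C(p)\log^2\omega$.

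Let $r_1,\dots,r_p$ be the ratios of the coordinate variances of the two Gaussian outputs. The two divergences between the outputs add up to $\frac12\sum_i(r_i+r_i^{-1}-2)$. As $r_2/r_1=\omega^2$, either $r_2\ge\omega$ or $r_1^{-1}\ge\omega$, so this sum is at least $\omega/2-1$. By \eqref{eq:wald}, $\sup_{\Sigma,\xi}\E N=\infty$.\qed

\end{document}
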